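# Coordinated Path Following of UAVs with an Order-Optimal Number of Unacknowledged Broadcasts over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many broadcasts each of $n$ UAVs must be allowed for time coordination when a sender is not told who hears it. The network is a time-varying digraph, independent of the random choices of the UAVs. Every window of length $T$ contains a spanning tree whose links are each active for a time of at least $\delta$, where $\delta\le T/4$. The UAVs share a clock and know these parameters and a bound on the initial coordination error. To reduce that error by a fixed factor with probability $1-1/n$, a budget of $\Theta\big((T/\delta)\,n/\log n\big)$ broadcasts per UAV is necessary and sufficient. The lower bound allows unlimited memory, packet size and time. The upper bound is attained in time $O(nT)$ by an event-triggered rule whose broadcast rate decays after each event. Time-triggered protocols need $\Theta((T/\delta)n)$ broadcasts, so event triggering saves a factor of exactly order $\log n$. The optimal order is also found for every lifetime of the spanning trees. For protocols that finish in time $O(nT)$, the optimal budget of the whole fleet is $\Theta\big((T/\delta)\,n^2/\log n\big)$.

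## I. INTRODUCTION

Cooperative search, sequential landing and similar multi-UAV missions require each vehicle to pass along its trajectory at the right time relative to the others. Coordinated path following meets this requirement in three steps. Trajectories are planned, each UAV is steered along its own, and a decentralized algorithm aligns their progress. The last step uses the radio, and each transmission costs energy and may reveal the vehicle.

Time coordination was established in [2], [3] for bidirectional networks that are connected in an integral sense, using continuous communication. Kang, Kaminer, Cichella and Hovakimyan [1] treated digraphs and introduced event-triggered communication (ETC) to reduce the traffic. They proved exponential convergence to a neighborhood of the coordinated state and a positive lower bound on inter-event times. Their work builds on event-triggered consensus [4]–[6], which has also been studied over switching digraphs [7], [8].

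These results leave open how much communication ETC can save. Directed links add a further difficulty. In [1], a sample is held until a channel is available. A one-way link carries no acknowledgment, however, so the sender may not know whether the UAV that needs the sample is listening. It must then repeat the packet, and the number of events no longer measures the number of transmissions.

The closest quantitative results come from distributed computing. Flooding crosses a dynamic network in $O(n)$ rounds [9]. The amortized midpoint algorithm [10] halves the disagreement in $n-1$ rounds on rooted digraphs, which is asymptotically optimal in time [11]. Both let every node that holds information transmit in every round. Ahmadi et al. [12] proved a nearly quadratic lower bound on broadcasts for token forwarding, against an adversary that sees the random choices of the nodes. When $\delta<T$, such an adversary could suppress every packet, so that model does not address the present question. Schemes that stop or slow down after receiving news include parsimonious flooding [13], analyzed on edge-Markovian random graphs, and Trickle [14].

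This article makes three contributions, under the assumptions of Section III and for a fixed error-reduction factor.

1. It gives an ETC algorithm that succeeds with high probability using $O((T/\delta)\,n/\log n)$ broadcasts per UAV. The spanning tree and its root may change in every window.
2. For $\delta\le T/4$, it proves that no protocol has a budget of smaller order, and that time-triggered protocols need order $(T/\delta)n$. The bounds extend, with matching orders, to every tree lifetime and every failure probability at most $1/n$.
3. For protocols that finish in time $O(nT)$, it extends the lower bound $(T/\delta)\,n/\log n$ to the fleet average.

To my knowledge, neither the sublinear upper bound nor the matching lower bound was previously known.

Section II collects notation, and Section III formulates the problem. Section IV presents the algorithm and proves the bounds. Section V evaluates them in special cases, and Section VI concludes.

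## II. PRELIMINARIES

### A. Graph Theory

The network is a digraph on $\{1,\dots,n\}$ with a piecewise constant adjacency matrix $\mathcal A(t)$. The edge $j\to i$ is *active* at time $t$ if $\mathcal A_{ij}(t)=1$. It is a *$\delta$-edge* of an interval $I$ if $\int_I\mathcal A_{ij}(t)\,dt\ge\delta$. A *spanning tree* is directed away from its root. For a vector $x$, let $\operatorname{diam}(x)=\max_ix_i-\min_ix_i$.

### B. The Budget Function

The bounds are expressed through

$$\Phi(x,y)\triangleq\frac{x+y}{\ln(2+x/y)},\qquad x,y>0. \tag{1}$$

One has $\Phi(x,y)\ge y$. Changing $y$ by a bounded factor changes $\Phi$ by a bounded factor. The letter $c$ denotes positive absolute constants.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

UAV $i$ tracks the point $p_{d,i}(\gamma_i(t))$ of its planned trajectory, where $\gamma_i$ is its virtual time. As in [1], a path-following controller such as [15] is assumed to keep the error $e_{PF,i}=p_i-p_{d,i}(\gamma_i)$ within $\|e_{PF,i}\|\le\rho$. This error enters the dynamics of $\gamma_i$ through

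$$\bar\alpha_i=\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\eta_0},\qquad \eta_0>0,$$

so that $|\bar\alpha_i|\le\rho$.

### B. Time Coordination of Multiple UAVs

Let $\gamma_d(t)$ be the desired mission progress, with $\gamma_d(0)=0$. The UAVs start at the desired pace, from offsets $\theta_i=\gamma_i(0)$ with $\operatorname{diam}(\theta)\le D$.

**Assumption 1.** A packet broadcast by UAV $j$ at time $t$ is received at once by every $i$ for which $j\to i$ is active, and by no other UAV. The network does not depend on the random choices of the UAVs.

**Assumption 2.** The UAVs share a clock and know the parameters of the problem. The actions of UAV $i$ at time $t$ are measurable functions of:

- its label, its offset and a random seed, which may be shared;
- the packets it received before $t$;
- its active incoming edges up to time $t$;
- one bit, at each time up to $t$, telling whether it has at least one listener.

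**Assumption 3.** There are $T>0$, $\delta\in(0,T]$ and an integer $\Lambda\ge1$ with the following property. For every $t\ge0$, some spanning tree consists of edges that are $\delta$-edges of each of the intervals $[t+kT,t+(k+1)T]$, $0\le k<\Lambda$.

Such networks are called *admissible*, and $\Lambda$ is the *lifetime* of the trees.

*Remark 1.* For $\Lambda=1$, Assumption 3 is the integral connectivity condition of [1], with $T$ uniform in $t$. A network with one permanent tree of $\delta$-edges satisfies it for every $\Lambda$.

*Remark 2.* Assumption 2 is generous in order to strengthen the lower bounds. In particular, a sender may wait for an available channel. The proposed algorithm uses no labels, shared randomness or link observations.

A protocol has *budget* $B$ if no UAV ever broadcasts more than $B$ times on an admissible network. It is *time-triggered* if the broadcast instants depend only on the labels and the seed.

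*Problem (Time Coordination on a Budget):* Given $\varepsilon,\eta\in(0,1)$, find a protocol of small budget with the following property when $\rho=0$. For every admissible network and all offsets with $\operatorname{diam}(\theta)\le D$, with probability at least $1-\eta$,

$$\limsup_{t\to\infty}\operatorname{diam}(\gamma(t))\le\varepsilon D, \tag{2}$$

$$\operatorname{dist}\big(\gamma_i(t)-\gamma_d(t),\,[\min_j\theta_j,\max_j\theta_j]\big)\to0\quad\text{for all } i. \tag{3}$$

Condition (3) excludes the trivial solution in which every UAV follows a preassigned schedule regardless of where the fleet is.

## IV. MAIN RESULT

Each UAV keeps a reference offset $y_i(t)$, with $y_i(0)=\theta_i$, and applies

$$\ddot\gamma_i=\ddot\gamma_d-b(\dot\gamma_i-\dot\gamma_d)-a(\gamma_i-\gamma_d-y_i)+\bar\alpha_i, \tag{4}$$

where $a,b>0$ and $b^2\ge4a$. The references are updated in $K$ stages. Set

$$K=\lceil\log_{4/3}(1/\varepsilon)\rceil,\qquad \kappa=\ln(2n^2K/\eta).$$

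Assumption 3 remains true when $\Lambda$ is decreased, so the algorithm first replaces $\Lambda$ by $\min\{\Lambda,\lceil n/\kappa\rceil\}$. With this value, it sets

$$N=\frac n\Lambda,\qquad R=\lceil6(N+\kappa)\rceil,\qquad \tau=\frac{R}{\ln(2+N/\kappa)}. \tag{5}$$

A stage consists of *blocks* $1,\dots,R$, each made of $\Lambda$ *frames* of length $T$. Block $r$ has a spanning tree $\mathcal T_r$, unknown to the UAVs, whose edges are $\delta$-edges of all its frames.

To *emit at level $x$* in a frame means to broadcast at the points of a fresh Poisson process of rate $x/\delta$. Such an emission crosses a given $\delta$-edge with probability at least $1-e^{-x}$.

A *flood* starts from a set $S$ of informed UAVs and lasts one stage. Any other UAV has at most one event, its first reception, at which it becomes informed. Let $s$ be the block of this event, with $s=0$ for members of $S$. The UAV follows two rules.

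- **(E1)** If $s\ge1$, it emits at level $\kappa$ in the frame after the event.
- **(E2)** For each $g\ge1$, it emits in the first frame of block $s+g$ at level

$$x_g=-\ln\big(1-e^{-g/\tau}\big). \tag{6}$$

It stops at the end of the stage, or after $\lfloor40\,\Phi(N,\kappa)T/\delta\rfloor$ broadcasts.

In stage $k=0,\dots,K-1$, let $D_k=(3/4)^kD$, and give a real number $y$ the *color* $\lfloor2y/D_k\rfloor \bmod 3$. One flood is run for each color, starting from the UAVs whose reference has that color. Each UAV keeps and forwards the first value of each color that it holds, so a packet is one real number. At the end of the stage, $y_i$ becomes the midpoint of the smallest and largest values kept.

*Remark 3.* The midpoint update is that of [10]. The new ingredient is the profile (6). A hop made after a wait of $g$ blocks succeeds with probability at least $e^{-g/\tau}$. A route through the network therefore succeeds with probability at least $e^{-R/\tau}$, however its waits are distributed. This probability is small, but there are many routes.

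The first lemma supplies the routes. A related pipelining statement appears in [16].

**Lemma 1.** *Suppose that $G$ of the trees $\mathcal T_r$ are rooted in $S$, and let $z\notin S$. There are paths $\Pi_r\subseteq\mathcal T_r$ and at least $\Lambda G-n$ walks from $S$ to $z$, called routes and counted with multiplicity, such that:*

1. *only the first vertex of a route is in $S$;*
2. *the steps of a route carry nondecreasing block tags, and those tagged $r$ form a subpath of $\Pi_r$ with at most $\Lambda$ edges;*
3. *each edge of $\Pi_r$ is used with tag $r$ by at most $\Lambda$ routes.*

*Proof.* If $\mathcal T_r$ is rooted in $S$, let $\Pi_r$ be the part of its root-to-$z$ path that starts at the last vertex in $S$. Otherwise let $\Pi_r$ be empty.

Place one dummy token on each vertex outside $S\cup\{z\}$. For each nonempty $\Pi_r$ in turn, repeat the following $\Lambda$ times: create a token at its first vertex, move every token on $\Pi_r$ one step forward, and remove the token that arrives at $z$. In all, $\Lambda G$ tokens are removed, and at most $n$ of them are dummies. The walks of the others are the routes. ∎

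**Lemma 2.** *If at least $R/3$ of the trees $\mathcal T_r$ are rooted in $S$, the flood informs every UAV with probability at least $1-2n^2e^{-\kappa}$.*

*Proof.* Write $\Phi=\Phi(N,\kappa)$. Since $\tau\le7\Phi$ and $\kappa\le\Phi$,

$$\kappa+\sum_{g\ge1}x_g\le\kappa-\tau\int_0^\infty\ln(1-e^{-x})\,dx=\kappa+\frac{\pi^2}{6}\tau\le13\Phi .$$

Without the cap, the number of broadcasts of a UAV is thus dominated by a Poisson variable of mean $\mu=13\Phi T/\delta$. This variable exceeds $3\mu$ with probability at most $e^{-\mu}\le e^{-\kappa}$. Also, each UAV applies (E1) at most once, and then misses one of its children in the current tree with probability at most $(n-1)e^{-\kappa}$.

Outside an event of probability $n^2e^{-\kappa}$, the flood therefore agrees with an ideal flood that has no cap and in which (E1) always informs all children. It remains to show that the ideal flood misses a given $z\notin S$ with probability at most $e^{-\kappa}$.

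Take the routes of Lemma 1. After block $r$, the *front* of a route is its last position occupied by an informed UAV. The route is *alive* if no step after the front has a tag at most $r$. For a live route put $Z=e^{-(R-s)/\tau}$, where $s$ is the block in which its front UAV was informed. For any other route put $Z=0$. We show that

$$M_r=\prod_{\text{routes}}(1-Z)^{1/\Lambda}$$

is a supermartingale.

Condition on the first $r$ blocks. If the front of a route moves during block $r+1$, the new front has $s=r+1$. Hence $Z$ can decrease only for a live route whose step out of the front has tag $r+1$. Group these routes by their front UAV $f$. The routes of one group leave $f$ along the same edge of $\Pi_{r+1}$, so their number $h$ is at most $\Lambda$. They also share the same $s$ and $Z$.

Put $g=r+1-s$. Let $\xi_f$ be the indicator that the (E2) emission of $f$ in block $r+1$ crosses that edge. The variables $\xi_f$ are independent, and $\mathbb E\xi_f\ge e^{-g/\tau}$.

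Suppose $\xi_f=1$. All later vertices of the route were uninformed at the start of the block, so each applies (E1) one frame after it is informed. The route has at most $\Lambda$ steps tagged $r+1$, so the end of the last of them is informed within the block. The route stays alive, and its new value is $Ze^{g/\tau}\le1$.

By concavity, the new factor of the group has expectation at most

$$\mathbb E\big[(1-\xi_fZe^{g/\tau})^{h/\Lambda}\big]\le(1-Z)^{h/\Lambda}.$$

Multiplying over the groups proves the supermartingale property.

Initially every route has $Z=e^{-R/\tau}=\kappa/(N+2\kappa)$. The number of routes is at least $\Lambda(R/3-N)\ge\Lambda(N+2\kappa)$, so $M_0\le e^{-\kappa}$. If $z$ is uninformed after block $R$, no route is alive and $M_R=1$. This event has probability at most $\mathbb EM_R\le e^{-\kappa}$. ∎

The lower bounds compare two executions with the same seed and network. In the first, all offsets are zero. In the second, $\theta_1=D$ and the other offsets are zero.

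UAV $z$ is *reached* if there are distinct UAVs $1=v_0,v_1,\dots,v_h=z$ and times $t_0<\dots<t_{h-1}$ with the following property. At time $t_d$, the edge $v_d\to v_{d+1}$ is active and $v_d$ broadcasts in at least one of the two executions. Using both executions accounts for information conveyed by silence.

**Lemma 3.** *Let a protocol solve the Problem. Draw an admissible network, independently of the seed, in which no edge enters UAV 1. Then each $z\ne1$ is reached with probability at least $1-3\eta$.*

*Proof.* Suppose that the receptions of $z$ differ between the executions, and take the first difference. Its sender is either UAV 1 or a UAV whose receptions differed strictly earlier. Tracing first differences backward shows that $z$ is reached. Thus an unreached $z$ has the same trajectory in both executions.

Add a third execution with all offsets equal to $D$. UAV 1 behaves identically in the second and third. Suppose that $z$ is not reached and that (3) holds in the first and third executions. Then $\gamma_1-\gamma_z\to D$ in the second, which violates (2). So one of the three executions fails whenever $z$ is not reached. ∎

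In particular, $B\ge1$. For $\delta\le T/4$, define

$$Q=\lfloor T/(2\delta)\rfloor\ge\max\{2,\,T/(4\delta)\},\qquad \beta=B/Q .$$

The networks below are assembled from two components.

A *flicker* is a random activity pattern for one edge. Each period $[kT/2,(k+1)T/2)$ is cut into $4BQ$ equal slots. A uniformly random set of $4B$ slots is active, independently for each period. Every window of length $T$ contains a full period, so a flickering edge is a $\delta$-edge. A given instant is active with probability $1/Q$. Any $\nu\le2B$ given instants are all inactive with probability at least

$$\Big(1-\frac{4B}{4BQ-2B}\Big)^{\nu}\ge\Big(1-\frac4{3Q}\Big)^{\nu}\ge e^{-3\nu/Q}. \tag{7}$$

A *line of delay $hT$* is a directed path on $4h+2$ vertices. Its odd edges are active in the first half of each period, and its even edges in the second half. All of them are $\delta$-edges. Consecutive edges are crossed in different half-periods. Hence information that reaches the first vertex at or after time $kT$, with $k$ an integer, cannot reach the last vertex along the line before $(k+h)T$.

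**Lemma 4.** *Let $n\ge3$ and $\delta\le T/4$, and let a protocol of budget $B$ solve the Problem. Put $m=\lceil8\beta\rceil$ and $\ell=\lfloor(n-3)/(10\Lambda m)\rfloor$. Then*

$$3\eta\ge\exp(-24\beta\,2^{-\ell}). \tag{8}$$

*Proof.* Besides UAV 1, choose a *hub* and a *sink*. The hub has permanent edges to all UAVs except UAV 1. The sink hears everyone permanently and has no outgoing edge, so all listener bits are constant. By Lemma 3, it suffices to show that the hub is unreached with probability at least the right side of (8).

If $\ell=0$, join UAV 1 to the hub by a flicker. UAV 1 has at most $2B$ broadcast instants in the two executions, and they do not depend on the flicker. By (7), all are missed with probability at least $e^{-6\beta}$. From now on let $\ell\ge1$.

*The network.* Put $H=\Lambda T$. Build $m$ disjoint *chains*, each consisting of $\ell$ lines of delay $2H$. A line has $8\Lambda+2\le10\Lambda$ vertices, so there are enough UAVs. Gate 1 of a chain is an edge from UAV 1 to the start of its first line. Gate $d>1$ joins the end of line $d-1$ to the start of line $d$. The end of line $\ell$ has a permanent edge to the hub.

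For $q=0,1,\dots$, choose a chain $J_q$ uniformly and independently. During $I_q=[qH,(q+2)H)$, give each of its gates an independent flicker. Let $\omega_q$ denote $J_q$ together with these flickers. A gate is active when some $\omega_q$ activates it.

Every interval $[t,t+H)$ lies in some $I_q$. Chain $J_q$ and the edges of the hub then provide the tree required by Assumption 3.

*Senders learn too late.* The variables $\omega_q,\omega_{q+1},\dots$ directly affect only the observations of first vertices of lines, and only from time $qH$ on. To influence the sender of a gate, this information must cross a whole line. Therefore the broadcasts of all gate senders during $I_q$ are determined by the seed and $\omega_0,\dots,\omega_{q-1}$.

Let $\nu_q(j,d)$ count the broadcast instants in $I_q$, in the two executions, of the sender of gate $d$ of chain $j$. Each instant lies in at most two intervals $I_q$, so $\sum_q\nu_q(j,d)\le4B$.

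*Counters.* Give each chain a counter, initially $0$. Suppose that the counter of $J_q$ equals $d-1<\ell$ before step $q$. Raise it to $d$ if the flicker of gate $d$ in $\omega_q$ contains one of the counted instants.

If the hub is reached, the path that reaches it runs along one chain. Because of the delays, its gates are crossed at strictly increasing indices $q$. The counter of that chain therefore attains $\ell$.

Let $A_{j,d}$ be the event that counter $j$ attains $d$. Given the past, a step from $d-1$ to $d$ has probability at most $\nu_q(j,d)/(mQ)$. Summing over $q$ gives

$$\mathbb P(A_{j,d})\le\frac1{mQ}\,\mathbb E\Big[\mathbf 1_{A_{j,d-1}}\sum_q\nu_q(j,d)\Big]\le\frac12\,\mathbb P(A_{j,d-1}). \tag{9}$$

*Change of measure.* Define $\tilde{\mathbb P}$ by drawing the $\omega_q$ in order as before, with one exception. If the counter of $J_q$ equals $\ell-1$, condition the flicker of its last gate on missing all counted instants. Let $X$ be the sum of $\nu_q(J_q,\ell)$ over these steps.

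Under $\tilde{\mathbb P}$, each $J_q$ is still uniform given the past, and (9) still holds for $d<\ell$. Hence

$$\tilde{\mathbb E}X\le\sum_{j=1}^m\frac{4B}{m}\,\tilde{\mathbb P}(A_{j,\ell-1})\le8B\,2^{-\ell}.$$

Over finitely many steps, the $\mathbb P$-probability that no counter attains $\ell$ equals the $\tilde{\mathbb P}$-expectation of the product of the probabilities of the conditioning events. By (7) and Jensen's inequality, it is at least

$$\tilde{\mathbb E}\,e^{-3X/Q}\ge\exp(-24\beta\,2^{-\ell}).$$

Letting the number of steps tend to infinity proves (8). ∎

These lemmas yield the main theorem.

**Theorem 1.** *Let Assumptions 1–3 hold, with $n\ge2$.*

*(a) The algorithm (4)–(6) solves the Problem with budget*

$$B\le360\,K\,\frac T\delta\,\Phi\Big(\frac n\Lambda,\kappa\Big),$$

*and is silent after time $7K(2n+\kappa)T$. When $\rho>0$, (2) holds with $\varepsilon D+2\rho/a$ in place of $\varepsilon D$, with the same probability. At all times, $|\dot\gamma_i-\dot\gamma_d|\le(aD+2\rho)/b$.*

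*(b) If $n\ge6$, $\delta\le T/4$ and $\eta\le1/9$, every protocol that solves the Problem has*

$$B\ge c\,\frac T\delta\,\Phi\Big(\frac n\Lambda,\ln\frac1\eta\Big).$$

*(c) Under the conditions of (b), and for every $\Lambda$, a time-triggered protocol that solves the Problem has $B\ge c\,(T/\delta)(n+\ln(1/\eta))$. Some time-triggered protocol solves it with $B=O\big(K(T/\delta)(n+\kappa)\big)$.*

*For fixed $\varepsilon$ and $\eta\le1/n$, the upper and lower bounds agree up to constant factors.*

*Proof.* (a) The references always remain in $[\min_j\theta_j,\max_j\theta_j]$. Suppose that they lie in $[u,u+D_k]$ at the start of stage $k$. They occupy at most three consecutive cells $[hD_k/2,(h+1)D_k/2)$, so references of one color lie in one cell.

Some color class contains the roots of at least $R/3$ of the trees. By Lemma 2, except with probability $\eta/K$, every UAV keeps a value from the cell $[v,v+D_k/2)$ of that color. Every new reference then lies between $(u+v)/2$ and $(u+D_k+v+D_k/2)/2$. This interval has length $D_{k+1}$. After $K$ stages, $\operatorname{diam}(y)\le\varepsilon D$ with probability at least $1-\eta$.

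The algorithm runs $3K$ floods. If it decreased $\Lambda$, then $N\le\kappa$ and $\Phi(N,\kappa)\le3\kappa$, so $\Phi$ grew by a factor of at most 3. This gives the budget. With the value of $\Lambda$ used by the algorithm, a stage lasts $R\Lambda T\le7(n+\Lambda\kappa)T\le7(2n+\kappa)T$.

The deviation $\chi_i=\gamma_i-\gamma_d$ satisfies

$$\ddot\chi_i+b\dot\chi_i+a\chi_i=ay_i+\bar\alpha_i,\qquad \chi_i(0)=\theta_i,\quad\dot\chi_i(0)=0 .$$

Since $b^2\ge4a$, the impulse response is nonnegative and has integral $1/a$. Thus $\chi_i$ stays within $\rho/a$ of the range of the offsets, and converges exponentially to within $\rho/a$ of the final $y_i$. This proves the error bounds, and (3) when $\rho=0$. Finally, $|\ddot\chi_i+b\dot\chi_i|\le aD+2\rho$ gives the bound on the pace.

(b) Put $N=n/\Lambda$ and $\kappa_0=\ln(1/\eta)>2$. Since $\ln(1/(3\eta))\ge\kappa_0/2$, Lemma 4 gives

$$\kappa_0\,2^\ell\le48\beta. \tag{10}$$

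In particular $\beta\ge1/24$, so $m\le32\beta$. Using $n-3\ge n/2$, we obtain

$$\frac N{640\beta}\le\ell+1\le\log_2\frac{96\beta}{\kappa_0}.$$

If $\beta\le N$, it follows that $N\le5120\,\beta\log_2(2+N/\kappa_0)$. The same inequality is trivial if $\beta>N$. Adding $\kappa_0\le48\beta$ yields $\beta\ge c\,\Phi(N,\kappa_0)$. The claim follows from $B=Q\beta\ge\beta T/(4\delta)$.

(c) Arrange the UAVs on a fixed path $1=v_0\to v_1\to\dots\to v_{n-1}$, with $v_1,\dots,v_{n-1}$ in uniformly random order. Give the edges independent flickers. This network is admissible for every $\Lambda$.

Fix the seed. This fixes a schedule of at most $nB$ broadcasts, common to both executions. Let $h=\lfloor n/2\rfloor$. If $v_{n-1}$ is reached, some $h$ scheduled broadcasts, in time order, are made by $v_1,\dots,v_h$ and are all delivered. For a given set of $h$ broadcasts, this has probability at most $(2/(nQ))^h$. Lemma 3 gives

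$$\frac23\le\binom{nB}{h}\Big(\frac2{nQ}\Big)^h\le\Big(\frac{2e\beta}{h}\Big)^h .$$

Hence $\beta\ge h/(3e)$. Together with (10), this proves the lower bound.

For the upper bound, keep the colors and the midpoint update. In every frame, let each UAV broadcast its kept values at $\lceil T/\delta\rceil$ independent uniform instants. Use $3F$ frames per stage, where $F=\lceil4n+8\kappa\rceil$.

Some color class contains the root in at least $F$ frames. Until that color has reached everyone, each of these frames informs a new UAV with conditional probability at least $1/2$. By Hoeffding's inequality, the stage fails with probability at most $e^{-F/8}\le e^{-\kappa}$. The rest follows as in (a). ∎

Part (b) concerns the busiest UAV. One might hope that a few UAVs could do most of the work while the others stay quiet. The next theorem rules this out for protocols that finish in linear time, as the proposed algorithm does for fixed $\varepsilon$ and $\eta\ge e^{-n}$.

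**Theorem 2.** *Let Assumptions 1–3 hold with $\Lambda=1$ and $\delta\le T/4$, and let $\eta\le1/9$ and $C\ge1$. Suppose that a protocol solves the Problem, and that on admissible networks the fleet always makes at most $B_{\rm tot}$ broadcasts, all before time $CnT$. For $n$ sufficiently large in terms of $C$,*

$$B_{\rm tot}\ge\frac c{C^2}\,\frac T\delta\,\frac{n^2}{\ln n}.$$

*Proof.* We modify the network of Lemma 4, using flickers with $B=B_{\rm tot}$. Let $u=\lfloor n/20\rfloor$ and $P=\lceil Cn/u\rceil$. Group $I_0,\dots,I_{Pu-1}$ into $P$ *eras* of $u$ consecutive intervals. Each era spans a time $(u+1)T$.

Make the hub the first vertex of a line of delay $(u+1)T$. Transfer its permanent edges to the last vertex of that line, which now feeds all UAVs outside the line except UAV 1. The sink still hears everyone. From time $PuT$ on, let UAV 1 have edges to everyone. No broadcast occurs that late.

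Reserve for each era its own pool of $w=\lfloor n/(2P)\rfloor$ UAVs, and put

$$\ell=\lceil\log_2n\rceil+2,\qquad m=\lfloor w/(20\ell)\rfloor .$$

For each era, build $m$ chains with $\ell$ gates each, whose edges exist only during that era. Fill their $10m\ell\le w/2$ positions by a uniformly random injection into the pool. The resulting network is admissible, and the first inequality in (9) still holds.

Consider the position of the sender of gate $d\ge2$ of a chain $j$. Condition on the seed and on all random choices except the UAV placed in this position. That UAV is uniform in a set $W$ of at least $w/2$ free members of the pool. Its identity can influence this position, or those upstream of it, only through the hub and the long line. This cannot happen before the era ends. Hence the event $A_{j,d-1}$ and the observations at this position until the end of the era are already determined.

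For $v\in W$, let $\nu(v)$ be the number of broadcasts that $v$ would make during the era, in the two executions, if it were placed there. Now place one member of $W$ there and give all the others copies of its incoming edges. The enlarged network is admissible, and each $v\in W$ makes exactly $\nu(v)$ broadcasts in it during the era. Therefore $\sum_{v\in W}\nu(v)\le2B_{\rm tot}$.

The conditional mean of $\sum_q\nu_q(j,d)$ is thus at most $8B_{\rm tot}/w$, and

$$\mathbb P(A_{j,d})\le\frac{8B_{\rm tot}}{mQw}\,\mathbb P(A_{j,d-1}),\qquad d\ge2 .$$

If $B_{\rm tot}\le mQw/16$, the hub is reached with probability at most $Pm\,2^{1-\ell}\le1/2$, contrary to Lemma 3. Hence $B_{\rm tot}>mQw/16$, which has the stated order. ∎

*Remark 4.* Randomization is necessary when $n\ge6$ and $\delta\le T/4$. A deterministic solution would solve the Problem for every $\eta>0$, and the bound in Theorem 1(b) tends to infinity as $\eta\to0$.

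## V. ILLUSTRATIVE CASES

The table evaluates Theorem 1 for fixed $\varepsilon$ and $\delta\le T/4$. Entries are orders of growth, and budgets are in units of $T/\delta$.

| Tree lifetime | $\eta$ | Optimal budget | Optimal time-triggered budget | Saving factor |
|---|---|---|---|---|
| $\Lambda=1$ | $1/n$ | $n/\ln n$ | $n$ | $\ln n$ |
| $\Lambda\asymp n^\alpha$, $0<\alpha<1$ | $1/n$ | $n^{1-\alpha}/\ln n$ | $n$ | $n^\alpha\ln n$ |
| $\Lambda\ge n/\ln n$ | $1/n$ | $\ln n$ | $n$ | $n/\ln n$ |
| any | $e^{-n}$ | $n$ | $n$ | $1$ |

The first and third rows have the same quality-of-service parameters $T$ and $\delta$, yet their budgets differ almost exponentially. Those two parameters alone therefore do not predict the benefit of ETC. The simulation in [1] cycles periodically through three digraphs, so it has a permanent tree of $\delta$-edges, the most favorable case for ETC.

In the first row, the proposed algorithm makes $O((T/\delta)\,n^2/\ln n)$ broadcasts in total and finishes in time $O(nT)$. By Theorem 2, this total is also of optimal order among protocols of that speed.

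These comparisons are asymptotic. The constants have not been optimized, and no advantage is claimed for small fleets.

## VI. CONCLUSION

This article determined the optimal order of the broadcast budget for reducing the coordination error by a fixed factor, with high probability, when senders do not know who hears them. Under integral connectivity alone, with $\delta\le T/4$, event triggering improves on the best time-triggered protocol by a factor of order $\log n$. Larger savings require spanning trees that persist.

Three questions remain open:

- whether the factor $K=O(\log(1/\varepsilon))$ in the upper bound is necessary;
- whether the bound on the fleet total holds without a deadline;
- what the optimal budget is when senders know the identities of their listeners.
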